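\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Error Estimates for Semi-Discrete Discounted Policy Iteration:\\ A Short Proof by Explicit Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Cho and Kim for policy
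iteration on a monotone semi-discrete approximation of the stationary
discounted Hamilton--Jacobi--Bellman equation. The data are bounded and
Lipschitz, and the discount $\lambda$ exceeds the Lipschitz constant of the
drift. We show that the inf- and sup-convolutions of the viscosity solution
$V$ with a suitable smoothed cone are an exact supersolution and an exact
subsolution of the scheme. For mesh size $h$ and artificial viscosity $Nh$ in
dimension $d$, the semi-discrete solution $V^h$ therefore satisfies
\[
\|V^h-V\|_\infty\le\frac{\Lip_x(c)}{\lambda-\Lip_x(f)}\sqrt{\frac{2dNh}{\lambda}},
\]
where $f$ is the drift and $c$ the running cost. The proof needs no Lipschitz
estimate for either solution, no localization, and no control representation.
Together with the classical contraction argument for the iterates, it gives
the full error bound with explicit constants and without any regularity
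assumption on the policies.
\end{abstract}

% ============================================================
\section{Introduction}

Howard's policy iteration (PI) solves a control problem by repeatedly computing
the cost of a feedback and replacing that feedback by a greedy
one~\cite{Howard}. For discounted Markov decision processes, the costs decrease
to the optimal value at a geometric rate~\cite{Puterman}.

For deterministic problems in continuous time, the greedy step involves the
gradient of a function that need not be differentiable. Tang, Tran and
Zhang~\cite{TTZ} dealt with this on a finite horizon by using centered
differences and an artificial viscosity. Cho and Kim~\cite{CK} developed the
stationary theory, in which the Hamilton--Jacobi--Bellman (HJB) equation
$\lambda V+H(x,\nabla V)=0$ is approximated by
\[
\lambda V^h+H(x,\nabla_hV^h)=Nh\,\Delta_hV^h\qquad\text{in }\Rd .
\]
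They assume that the drift $f$ and the cost $c$ are bounded and Lipschitz, that
$N\ge\max\{1,\|f\|_\infty/2\}$, that $\lambda>\Lip_x(f)$, and that the greedy
control is unique and Lipschitz in the state and the momentum. Their main
result, consisting of \cite[Theorems~5.2 and~5.8]{CK} and their combination in
\cite[Section~5.3]{CK}, bounds the error of the $n$th iterate for $h\in(0,1)$:
\begin{equation}\label{eq:intro}
\|V_n^h-V\|_\infty\le\|V_n^h-V^h\|_\infty+\|V^h-V\|_\infty
\le\frac{2\|c\|_\infty}{\lambda}\Bigl(\frac{2dN}{2dN+\lambda h}\Bigr)^n+C\sqrt h .
\end{equation}

The difficulty lies in the term $C\sqrt h$. In \cite{CK}, the solution $V$ is
identified with the value function and shown to be Lipschitz by Gr\"onwall's
inequality. The variables are then doubled, following Crandall and
Lions~\cite{CL84}, with a quadratic penalty and a localization term. The
Lipschitz bound controls the maximizing pair, the resulting error terms are
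balanced, and the localization is removed. Square-root rates for related
schemes have also been obtained by the adjoint method~\cite{CGT} and by
coupling trajectories with a controlled Markov chain~\cite{Averboukh}.

The shortest earlier route that we know, and the closest to ours, regularizes
$V$ by the quadratic inf- and sup-convolutions of Lasry and Lions~\cite{LL} and
applies comparison for the approximate equation. Cecchin and Goffi~\cite{CG}
carry this out for vanishing viscosity; for the use of convolutions with
difference schemes, see Caffarelli and Souganidis~\cite{CS}. To yield the
exponent $1/2$, this route also needs the Lipschitz bound for $V$ as an input.
That bound is used to estimate the displacement of the extremal point and the
gradient of the convolution. The convolution then satisfies the equation up to
a residual, which is absorbed by a constant and optimized.

The purpose of this paper is to remove these steps by a change of kernel. We
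convolve $V$ with
\[
K\sqrt{|z|^2+2dNh/\lambda},\qquad K=\frac{\Lip_x(c)}{\lambda-\Lip_x(f)} .
\]
The slope of this kernel is at most $K$, so the momentum is bounded without any
knowledge of the regularity of $V$. Its height, multiplied by $\lambda$, pays
for both the $x$-dependence of $H$ and the artificial viscosity, however far
away the extremal point lies. What is left over is a perfect square. The two
convolutions are thus exact barriers for the scheme, and $V^h$ lies between
them. This gives \eqref{eq:intro} with $C=K\sqrt{2dN/\lambda}$. The Lipschitz
bound for $V$ and its uniqueness, both used as inputs in \cite{CK}, become
consequences.

The smoothed distance $(|x-y|^2+\varepsilon^2)^{1/2}$ is a classical penalty in
uniqueness and continuity arguments for Hamilton--Jacobi equations; see
Ishii~\cite{Ishii} and Crandall and Lions~\cite{CL86}. Our contribution is the
observation that, with the slope and width above, it produces exact barriers
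for the scheme (Lemma~\ref{lem:barriers}). For the geometric term in
\eqref{eq:intro} we claim no new idea. As in \cite[Section~6.4]{Puterman} and
\cite{CK}, we compare a step of PI with a step of value iteration. The greedy
control need not be unique or regular for this purpose; nonunique measurable
selectors are also allowed by Kim, Jang and Kim~\cite{KJK}. The whole proof of
\eqref{eq:intro} uses only the definition of a viscosity solution and the
Banach fixed-point theorem. The local quadratic estimate
\cite[Proposition~5.3]{CK} is a separate result, which we do not revisit.

Sections~\ref{sec:setup} and~\ref{sec:scheme} describe the problem and the
scheme. Section~\ref{sec:structure} contains the one structural lemma that we
need. Section~\ref{sec:convergence} proves \eqref{eq:intro} and then adapts the
barriers to the case $\lambda\le\Lip_x(f)$.

% ============================================================
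\section{Problem setup}\label{sec:setup}

\subsection{The discounted control problem}

Given a drift $f:\Rd\times A\to\Rd$ and a running cost $c:\Rd\times A\to\R$,
one minimizes $\int_0^\infty e^{-\lambda t}c(x(t),a(t))\,dt$ over measurable
$A$-valued controls, subject to $\dot x=f(x,a)$. The HJB equation of this
problem is
\begin{equation}\label{eq:HJB}
\lambda V+H(x,\nabla V)=0\quad\text{in }\Rd,
\qquad
H(x,p):=\max_{a\in A}\{-c(x,a)-f(x,a)\cdot p\}.
\end{equation}
The following conditions are implied by \cite[Assumption~2.1]{CK}.

\begin{assumption}\label{ass:A}
Conditions on the data.
\begin{enumerate}[label=(A\arabic*),leftmargin=30pt]
\item \textbf{Coefficients.} The maps $f$ and $c$ are bounded and continuous.
They are Lipschitz in $x$, uniformly in $a$, with constants $L_f:=\Lip_x(f)$
and $L_c:=\Lip_x(c)$.
\item \textbf{Controls.} $A$ is a nonempty compact subset of $\R^m$.
\item \textbf{Discount.} $\lambda>0$.
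\end{enumerate}
\end{assumption}

Comparing the two maxima control by control gives
\begin{equation}\label{eq:Hx}
|H(x,p)-H(y,p)|\le(L_c+L_f|p|)\,|x-y| .
\end{equation}
A continuous function $V$ is a \emph{viscosity solution} of \eqref{eq:HJB} if,
for every $\varphi\in C^1(\Rd)$, the quantity
$\lambda V(y)+H(y,\nabla\varphi(y))$ is nonnegative at each local minimum point
$y$ of $V-\varphi$ and nonpositive at each local maximum point. The value
function of the control problem is the unique bounded viscosity
solution~\cite[Chapter~III]{BCD}. This fact gives the results their meaning for
control, but our proofs do not use it.

\subsection{Notation and difference operators}

We write $\|U\|_\infty:=\sup_x|U(x)|$ and let $\ell^\infty(\Rd)$ be the Banach
space of all bounded functions on $\Rd$ with this norm. For $h>0$ and any
$U:\Rd\to\R$, set
\[
(\nabla_hU)_i(x):=\frac{U(x+he_i)-U(x-he_i)}{2h},
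\qquad
\Delta_hU(x):=\sum_{i=1}^d\frac{U(x+he_i)-2U(x)+U(x-he_i)}{h^2}.
\]
On quadratic polynomials these operators coincide with $\nabla$ and $\Delta$.

% ============================================================
\section{The semi-discrete scheme}\label{sec:scheme}

\subsection{The semi-discrete Bellman equation}

A \emph{policy} is any map $\alpha:\Rd\to A$, and each $a\in A$ is identified
with a constant policy. Fix a viscosity coefficient with
\begin{equation}\label{eq:N}
N>0,\qquad N\ge\tfrac12\|f\|_\infty .
\end{equation}
In the notation of \cite{CK}, let
\begin{align*}
\mathcal L_\alpha^hU(x)&:=\lambda U(x)-c(x,\alpha(x))
 -f(x,\alpha(x))\cdot\nabla_hU(x)-Nh\,\Delta_hU(x),\\
F_h[U](x)&:=\max_{a\in A}\mathcal L_a^hU(x)
 =\lambda U(x)+H(x,\nabla_hU(x))-Nh\,\Delta_hU(x).
\end{align*}
The semi-discrete solution $V^h$ is the bounded function with $F_h[V^h]=0$.
All equations and inequalities involving these operators are meant pointwise.

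\subsection{Policy iteration}

Start from any policy $\alpha_0$ and repeat the following two steps for
$n\ge0$.

\paragraph{Policy evaluation.}
Find the bounded function $V_n^h$ with $\mathcal L_{\alpha_n}^hV_n^h=0$.

\paragraph{Policy improvement.}
At each $x$, choose any
\[
\alpha_{n+1}(x)\in\argmin_{a\in A}\{c(x,a)+f(x,a)\cdot\nabla_hV_n^h(x)\}.
\]
Such a control exists by (A1) and (A2), and the choice means exactly that
\begin{equation}\label{eq:greedy}
\mathcal L_{\alpha_{n+1}}^hV_n^h=F_h[V_n^h].
\end{equation}

% ============================================================
\section{Structural properties of the scheme}\label{sec:structure}

Set
\[
\mu:=\lambda+\frac{2dN}{h},\qquad
\beta_h:=\frac{2dN/h}{\mu}\in(0,1),\qquad
T_\alpha U:=U-\frac{\mathcal L_\alpha^hU}{\mu},\qquad
TU:=U-\frac{F_h[U]}{\mu}.
\]
The standard properties of the scheme, including the existence of $V^h$ and
$V_n^h$, all follow from one inequality.

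\begin{lemma}\label{lem:scheme}
Suppose that Assumption~\ref{ass:A} and \eqref{eq:N} hold. Let $(G,S)$ be
either $(F_h,T)$ or $(\mathcal L_\alpha^h,T_\alpha)$ for a policy $\alpha$.
For all $U,W:\Rd\to\R$ and $k\in\R$,
\begin{equation}\label{eq:order}
U\le W+k\quad\Longrightarrow\quad SU\le SW+\beta_hk .
\end{equation}
Consequently:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=26pt]
\item If $U\le W$ and $U(x)=W(x)$, then $G[U](x)\ge G[W](x)$.
\item If $U$ and $W$ are bounded and $G[U]\le0\le G[W]$, then $U\le W$.
\item The equation $G[U]=0$ has exactly one bounded solution, and
$\|U\|_\infty\le\|c\|_\infty/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in A$,
\[
\mu\,T_aU(x)=c(x,a)+\sum_{i=1}^d\sum_{\pm}
\Bigl(\frac Nh\pm\frac{f_i(x,a)}{2h}\Bigr)U(x\pm he_i).
\]
The weights are nonnegative by \eqref{eq:N}, and their sum is $\mu\beta_h$.
This proves \eqref{eq:order} for $T_a$. Taking $a=\alpha(x)$, or the minimum
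over $a$, proves it for $T_\alpha$ and for $T$.

Part (i) is the case $k=0$, since $G[U]=\mu(U-SU)$. For (ii), let
$k:=\sup(U-W)$. Then $U\le SU\le SW+\beta_hk\le W+\beta_hk$, so
$k\le\beta_hk$ and $k\le0$. For (iii), $S$ maps $\ell^\infty(\Rd)$ into itself
and is a contraction by \eqref{eq:order}, so it has a unique fixed point. The
bound follows by applying (ii) with the constants $\pm\|c\|_\infty/\lambda$.
\end{proof}

% ============================================================
\section{Convergence results}\label{sec:convergence}

We treat the iteration error and the discretization error in turn, and then add
the two bounds.

\subsection{Iteration error for fixed \texorpdfstring{$h$}{h}}

\begin{theorem}\label{thm:PI}
Suppose that Assumption~\ref{ass:A} and \eqref{eq:N} hold. For every $h>0$ and
$n\ge0$, we have $V^h\le V_{n+1}^h\le V_n^h$ and
\[
\|V_n^h-V^h\|_\infty\le\beta_h^{\,n}\|V_0^h-V^h\|_\infty
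\le\frac{2\|c\|_\infty}{\lambda}\,\beta_h^{\,n}.
\]
\end{theorem}

\begin{proof}
For every $n$, the definition of $F_h$ and \eqref{eq:greedy} give
\[
\mathcal L_{\alpha_n}^hV^h\le F_h[V^h]=0,
\qquad
\mathcal L_{\alpha_{n+1}}^hV_n^h=F_h[V_n^h]\ge\mathcal L_{\alpha_n}^hV_n^h=0 .
\]
Hence $V^h\le V_n^h$ and $V_{n+1}^h\le V_n^h$ by Lemma~\ref{lem:scheme}(ii).
By \eqref{eq:order}, \eqref{eq:greedy} and $TV^h=V^h$,
\[
V^h\le V_{n+1}^h=T_{\alpha_{n+1}}V_{n+1}^h\le T_{\alpha_{n+1}}V_n^h
=TV_n^h\le V^h+\beta_h\|V_n^h-V^h\|_\infty .
\]
Induction and Lemma~\ref{lem:scheme}(iii) finish the proof.
\end{proof}

\subsection{Discretization error: explicit barriers}\label{sec:barriers}

Suppose that $\lambda>L_f$, and fix $K>0$ with $K\ge L_c/(\lambda-L_f)$. Then
$L_c+L_fK\le\lambda K$, so \eqref{eq:Hx} gives
\begin{equation}\label{eq:HK}
|H(x,p)-H(y,p)|\le\lambda K|x-y|\qquad\text{whenever }|p|\le K .
\end{equation}
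Set
\[
\varepsilon:=\sqrt{2dNh/\lambda},\qquad
\rho(z):=\sqrt{|z|^2+\varepsilon^2},
\]
and, for a bounded continuous function $V$, define
\begin{equation}\label{eq:Vpm}
V^+(x):=\min_{y\in\Rd}\{V(y)+K\rho(x-y)\},
\qquad
V^-(x):=\max_{y\in\Rd}\{V(y)-K\rho(x-y)\}.
\end{equation}
The extrema are attained because $\rho(z)\to\infty$ as $|z|\to\infty$. Since
$\rho\ge0$ and $y=x$ is admissible,
$\|V^\pm\|_\infty\le\|V\|_\infty+K\varepsilon$.

\begin{lemma}\label{lem:barriers}
Suppose that Assumption~\ref{ass:A}, \eqref{eq:N} and $\lambda>L_f$ hold. If
$V$ is a bounded viscosity solution of \eqref{eq:HJB}, then
\[
F_h[V^-]\le0\le F_h[V^+]\qquad\text{in }\Rd .
\]
\end{lemma}

\begin{proof}
Fix $x$, let $y$ attain the minimum defining $V^+(x)$, and put
\[
s:=|x-y|,\qquad r:=\rho(x-y),\qquad p:=K\,\frac{x-y}{r},\qquad
Q(z):=K\,\frac{\rho(z-y)^2+r^2}{2r}.
\]
Then $|p|\le K$ and $\varepsilon^2=r^2-s^2$. By the arithmetic--geometric mean
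inequality, $K\rho(z-y)\le Q(z)$ for all $z$, with equality at $z=x$. As $Q$ is
a quadratic polynomial,
\[
Q(x)=Kr,\qquad \nabla_hQ(x)=p,\qquad
Nh\,\Delta_hQ(x)=\frac{dNhK}{r}=\lambda K\,\frac{r^2-s^2}{2r}.
\]

The function $V+K\rho(x-\cdot)$ has a minimum at $y$, so
$\lambda V(y)+H(y,p)\ge0$. By \eqref{eq:HK},
$\lambda V(y)+H(x,p)\ge-\lambda Ks$. Moreover, $V^+\le V(y)+Q$ with equality at
$x$. Lemma~\ref{lem:scheme}(i) therefore yields
\begin{align*}
F_h[V^+](x)
&\ge\lambda V(y)+H(x,p)+\lambda K\Bigl(r-\frac{r^2-s^2}{2r}\Bigr)\\
&\ge\lambda K\Bigl(r-s-\frac{r^2-s^2}{2r}\Bigr)
=\lambda K\,\frac{(r-s)^2}{2r}\ge0 .
\end{align*}

For $V^-$, let $y$ attain the maximum in \eqref{eq:Vpm} and define $s,r,p,Q$ by
the same formulas. Now $\lambda V(y)+H(y,-p)\le0$, and $V^-\ge V(y)-Q$ with
equality at $x$. Hence
\[
F_h[V^-](x)\le\lambda V(y)+H(x,-p)-\lambda K\Bigl(r-\frac{r^2-s^2}{2r}\Bigr)
\le-\lambda K\,\frac{(r-s)^2}{2r}\le0 .\qedhere
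\]
\end{proof}

\begin{theorem}\label{thm:disc}
Suppose that Assumption~\ref{ass:A}, \eqref{eq:N} and $\lambda>L_f$ hold, and
let $V$ be a bounded viscosity solution of \eqref{eq:HJB}. For all $h>0$ and
$x,y\in\Rd$,
\begin{equation}\label{eq:twopoint}
|V^h(x)-V(y)|\le\frac{L_c}{\lambda-L_f}\sqrt{|x-y|^2+\frac{2dNh}{\lambda}} .
\end{equation}
In particular,
\[
\|V^h-V\|_\infty\le\frac{L_c}{\lambda-L_f}\sqrt{\frac{2dN}{\lambda}}\;\sqrt h .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:barriers} and~\ref{lem:scheme}(ii) give
\[
V(y)-K\rho(x-y)\le V^-(x)\le V^h(x)\le V^+(x)\le V(y)+K\rho(x-y).
\]
Take $K=L_c/(\lambda-L_f)$ if $L_c>0$, and let $K\downarrow0$ if $L_c=0$.
\end{proof}

\begin{remark}[Uniqueness and regularity as consequences]
By Theorem~\ref{thm:disc}, every bounded viscosity solution is the uniform
limit of $V^h$ as $h\downarrow0$, so there is at most one. Letting
$h\downarrow0$ in \eqref{eq:twopoint} gives $\Lip(V)\le L_c/(\lambda-L_f)$.
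This is \cite[Lemma~5.6]{CK}, the starting point of the proof given there.
\end{remark}

\begin{remark}[Sharpness]
Consider the example of \cite[Remark~5.9]{CK}, in which $d=\lambda=N=1$, $f=0$
and $V(x)=c(x)=\min\{|x|,1\}$. Theorem~\ref{thm:disc} bounds the error by
$\sqrt{2h}$. A barrier also gives a lower bound of this order for every
$h\in(0,1)$. Let
\[
\sigma:=\frac{4\sin^2\sqrt h}{h}\ge4\sin^21>2,
\qquad
U(x):=\frac{\sqrt h}{2}\Bigl(1-\frac{\cos(2x/\sqrt h)}{1+\sigma}\Bigr).
\]
Then $U-h\Delta_hU=\sqrt h\,\sin^2(x/\sqrt h)\le c$, so $U\le V^h$ by
Lemma~\ref{lem:scheme}(ii). Thus $V^h(0)-V(0)\ge U(0)\ge\sqrt h/3$.
\end{remark}

\subsection{Total error and a sufficient iteration count}

\begin{corollary}\label{cor:total}
Under the hypotheses of Theorem~\ref{thm:disc}, set
\[
C_1:=\frac{2\|c\|_\infty}{\lambda},\qquad
C_2:=\frac{L_c}{\lambda-L_f}\sqrt{\frac{2dN}{\lambda}} .
\]
For all $h>0$ and $n\ge0$,
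\[
\|V_n^h-V\|_\infty\le C_1\beta_h^{\,n}+C_2\sqrt h
\le C_1\exp\Bigl(-\frac{\lambda nh}{2dN+\lambda h}\Bigr)+C_2\sqrt h .
\]
If $h\in(0,1)$ and $n\ge\frac{2dN+\lambda h}{2\lambda h}\log\frac1h$, the error
is at most $(C_1+C_2)\sqrt h$.
\end{corollary}

\begin{proof}
Add the bounds of Theorems~\ref{thm:PI} and~\ref{thm:disc}, and use
$\beta_h\le e^{-(1-\beta_h)}$ with $1-\beta_h=\lambda h/(2dN+\lambda h)$. For
the stated $n$, the exponential is at most $\sqrt h$.
\end{proof}

This completes the proof of \eqref{eq:intro}.

\subsection{Extension to weak discounting}

Since the barriers do not rely on a Lipschitz bound for $V$, they can be adapted
to $\lambda\le L_f$, a case outside \cite[Theorem~5.8]{CK}. The exponent below
corresponds to the known vanishing-viscosity rate for H\"older continuous
solutions~\cite[Theorem~VI.3.2]{BCD}.

\begin{proposition}\label{prop:weak}
Suppose that Assumption~\ref{ass:A} and \eqref{eq:N} hold and that
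$\lambda\le L_f$. Let $V$ be a bounded viscosity solution of \eqref{eq:HJB} and
put $\gamma:=\lambda/L_f$. As $h\downarrow0$ with $N$ fixed, $\|V^h-V\|_\infty$
is $O(h^{\gamma/2})$ if $\gamma<1$, and $O(\sqrt h\log(1/h))$ if $\gamma=1$.
\end{proposition}

\begin{proof}
Let $\omega(r):=\min\{L_cr,2\|c\|_\infty\}$, so that
$|H(x,p)-H(y,p)|\le\omega(|x-y|)+L_f|p||x-y|$. For $r>0$, define
\[
g(r):=r^\gamma+\int_0^\infty e^{-\lambda t}\omega(re^{L_ft})\,dt
=r^\gamma\Bigl(1+\frac1{L_f}\int_r^\infty\frac{\omega(u)}{u^{1+\gamma}}\,du\Bigr).
\]
The first expression shows that $g$ is increasing, concave and unbounded. The
second shows that $g$ is $C^1$ and that $\lambda g(r)-L_frg'(r)=\omega(r)$.

Take $\varepsilon^2:=dNh/L_f$ in the definition of $\rho$, and replace $K\rho$
by $g\circ\rho$ in \eqref{eq:Vpm}. With $x,y,s,r$ as in the proof of
Lemma~\ref{lem:barriers}, set
\[
p:=g'(r)\,\frac{x-y}{r},\qquad
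Q(z):=g(r)+g'(r)\,\frac{\rho(z-y)^2-r^2}{2r}.
\]
By concavity, $g(\rho(z-y))\le g(r)+g'(r)(\rho(z-y)-r)\le Q(z)$, with equality
at $z=x$. The viscosity inequalities and Lemma~\ref{lem:scheme}(i) give, for
each sign,
\[
\pm F_h[V^\pm](x)\ge\lambda g(r)-\omega(s)-\frac{g'(r)}{r}\bigl(L_fs^2+dNh\bigr)
=\omega(r)-\omega(s)\ge0 .
\]
Hence $V^-\le V^h\le V^+$, and $\|V^h-V\|_\infty\le g(\varepsilon)$. As
$\varepsilon\downarrow0$, the integral
$\int_\varepsilon^\infty\omega(u)u^{-1-\gamma}\,du$ is bounded if $\gamma<1$
and is $O(\log(1/\varepsilon))$ if $\gamma=1$.
\end{proof}

% ============================================================
\section{Conclusion}

For bounded Lipschitz data, a monotone stencil and $\lambda>\Lip_x(f)$, the
error estimate of Cho and Kim rests on two elementary facts. The order
inequality \eqref{eq:order} gives well-posedness, comparison and geometric
convergence of the iterates. The computation in Lemma~\ref{lem:barriers} places
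the semi-discrete solution between two explicit convolutions of the viscosity
solution. This yields the $\sqrt h$ rate with an explicit constant, and it
yields the uniqueness and Lipschitz continuity of $V$ at the same time.

\end{document}
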